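# MixedLeader: Optimal Regret in Online Learning of Single Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning of a single topic model whose topic probabilities change arbitrarily over time. For this problem, Yu et al. proposed `SpectralLeader`. Its finite-time regret bounds grow with the vocabulary size and assume that past word distributions are observed without noise. We give an algorithm, `MixedLeader`, that sees only sampled documents, always outputs a valid model with $K$ topics, and has $n$-step regret at most $3\log m+5n/m+1$ with a reservoir of $m$ documents. The bound needs no assumption on the topics. It is optimal up to an absolute constant among reservoir-based agents, and for $m=n$ among all agents. For linearly independent topics, we also give a polynomial-time spectral algorithm whose regret is logarithmic in $n$, and depends neither on the vocabulary size nor on how rare a topic is.

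## 1 Introduction

A topic model summarizes documents by a few distributions over words. When documents arrive in a stream, the popularity of the topics drifts, and the summary has to be revised as the data come in. Yu et al. [18] cast this task as regret minimization. There are $K$ fixed but unknown topics over $d$ words, and their probabilities are arbitrary at each step. The agent outputs a topic model before each document and pays a squared loss.

Their algorithm, `SpectralLeader`, applies the spectral method to a reservoir of $m$ past documents. Its finite-time analysis is noise-free, meaning that each stored document is replaced by the distribution that generated it. In that setting, they bound the regret by $4\sqrt{d^3}\log n$ when the whole history is kept, and by

$$4\sqrt{d^3}\,n\sqrt{\log(d^3n)/m}+4\sqrt{d^3}\log n+8 \tag{1}$$

with a reservoir. For sampled documents, they give an asymptotic argument that the regret is $o(n)$.

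Noise is difficult here because topic models form a non-convex set. Fitting such a model to noisy moments introduces a bias, and under drifting topic probabilities the loss is linear in this bias. We control the accumulated bias by randomizing over models.

We make three contributions, all in the noisy setting. First, we propose `MixedLeader` and bound its regret by $3\log m+5n/m+1$ (Theorem 1). Compared with (1), this removes the noise-free assumption and the dependence on $d$, and replaces $n/\sqrt m$ by $n/m$. Second, we prove a matching lower bound (Theorem 2). In particular, the minimax regret is $\Theta(\log n)$ with absolute constants for all $2\le K\le d$. Third, since we do not know how to run `MixedLeader` efficiently, we propose `SpectralForecaster`. It runs in polynomial time and has $O(\log n)$ regret when the topics are linearly independent, a condition that `SpectralLeader` also needs (Theorem 3).

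## 2 Related Work

The closest work is that of Yu et al. [18], whose problem and regret we adopt. We know of no later improvement of their bounds. Offline spectral methods recover topic models from low-order moments [2, 3], with guarantees that typically degrade with the smallest topic probability. Li et al. [12] obtain $O(\log n)$ regret in online low-rank tensor learning. They assume i.i.d. data from a fixed tensor, together with conditions on the initialization and signal strength.

For general non-convex losses, following the perturbed leader with an optimization oracle has $O(\sqrt n)$ regret, with factors polynomial in the dimension [14]. Charikar et al. [6] improve this to $O(\log n)$ when strong convexity accumulates linearly. Our loss is strongly convex in the predicted tensor, but this is not enough on a non-convex decision set. For instance, predicting random signs from $\{-1,1\}$ under the squared loss incurs $\Omega(\sqrt n)$ regret against the best sign in hindsight.

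Several of our tools are borrowed. The objective of `MixedLeader` is the $Q$-aggregation criterion of Rigollet [13] and Dai et al. [7]. They use its minimizer to average models offline, whereas we sample from it online. `SpectralForecaster` follows the reduction from $\Phi$-regret to fixed points [10], and finds fixed points in expectation by iteration, as in Zhang et al. [19]. Related constructions appear in defensive forecasting [17], forecast hedging [9], and multicalibration [8]. What we add is a choice of three maps that turns an approximate offline fit into an online algorithm with logarithmic regret. Our lower bound adapts the classical Bayesian argument for the squared loss [16]; see also [1].

## 3 Spectral Method for Topic Model

Let $\Delta_d$ be the probability simplex in $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\Pi_{\mathcal A}$ for the Euclidean projection onto a closed convex set $\mathcal A$. Logarithms are natural, and $H_k=\sum_{i=1}^k1/i$ with $H_0=0$.

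A model has topics $u_1,\dots,u_K\in\Delta_d$ and a prior $\omega\in\Delta_K$. A document is generated by drawing a topic $c\sim\omega$ and then three independent words from $u_c$. Its distribution is the tensor $\sum_c\omega_cu_c^{\otimes3}$. These tensors form the compact set

$$\mathcal M_K=\Big\{\sum_{j=1}^Kw_jp_j^{\otimes3}:\ w\in\Delta_K,\ p_1,\dots,p_K\in\Delta_d\Big\},$$

whose elements have norm at most $1$.

Let $U=[u_1,\dots,u_K]$, and let $\sigma\le1$ be its $K$-th singular value. For a tensor $T$ and a vector $a$, define the matrix $T[a]=\sum_ia_iT(\cdot,\cdot,i)$. Note that $\|T[a]\|\le\|T\|\|a\|$. If $\sigma>0$ and all $\omega_c>0$, the topics can be recovered from $M_2=\sum_c\omega_cu_c^{\otimes2}$ and $M_3=\sum_c\omega_cu_c^{\otimes3}$. One whitens $M_2$ and diagonalizes the whitened matrix $M_3[a]$ for a random $a$ [3, 11].

## 4 Online Learning for Topic Models

The topics and an arbitrary sequence of priors $\omega_1,\dots,\omega_n\in\Delta_K$ are fixed and unknown. At time $t$, a document with one-hot encoded words $\mathbf x_t^{(1)},\mathbf x_t^{(2)},\mathbf x_t^{(3)}$ is drawn with prior $\omega_t$, independently of the past. Let

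$$X_t=\mathbf x_t^{(1)}\otimes\mathbf x_t^{(2)}\otimes\mathbf x_t^{(3)},\quad P_t=\mathbb E X_t,\quad \bar X_t=\frac1t\sum_{s\le t}X_s,\quad \bar M_t=\frac1t\sum_{s\le t}P_s,$$

and let $\bar X_0=0$. Since the topics are fixed, $\bar M_t\in\mathcal M_K$.

Before seeing $X_t$, the agent outputs the parameters of a model $\hat M_{t-1}\in\mathcal M_K$. Its loss is $\ell_t(\hat M_{t-1})$, where $\ell_t(M)=\|X_t-M\|^2$. As in [18], the regret is

$$R(n)=\sum_{t=1}^n\mathbb E\big[\ell_t(\hat M_{t-1})-\ell_t(\bar M_n)\big],$$

where the expectation includes the randomness of the agent.

The requirement $\hat M_{t-1}\in\mathcal M_K$ is what makes the problem hard. The table of counts $\bar X_{t-1}$ is well known to have logarithmic regret [5], but in general it is not a model with $K$ topics. For a fitted model and $t\ge2$,

$$\mathbb E\big[\ell_t(\hat M_{t-1})-\ell_t(\bar M_{t-1})\big]=\mathbb E\|\hat M_{t-1}-\bar M_{t-1}\|^2+2\big\langle\mathbb E\hat M_{t-1}-\bar M_{t-1},\,\bar M_{t-1}-P_t\big\rangle .$$

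The last term vanishes when the prior is constant. Otherwise, bounding it by an estimation error of order $t^{-1/2}$ gives only $O(\sqrt n)$ regret.

## 5 Algorithms `MixedLeader` and `SpectralForecaster`

Both algorithms take an integer $m\in[n]$, and we let $m_t=\min\{m,t\}$. The choice $m=n$ gives $m_t=t$ and does not require knowing $n$.

### 5.1 `MixedLeader`

For a distribution $\rho$ on $\mathcal M_K$, let $\mu_\rho=\mathbb E_{M\sim\rho}M$ and $\operatorname{Var}(\rho)=\mathbb E_{M\sim\rho}\|M-\mu_\rho\|^2$. For a tensor $z$, define

$$J_z(\rho)=\tfrac12\|\mu_\rho-z\|^2+\tfrac12\mathbb E_{M\sim\rho}\|M-z\|^2=\|\mu_\rho-z\|^2+\tfrac12\operatorname{Var}(\rho).$$

This is a continuous function of $\mathbb E_{M\sim\rho}(M,\|M\|^2)$, which ranges over the convex hull of a compact set. So $J_z$ has a minimizer with finite support.

> **Algorithm 1: `MixedLeader` at time $t$**
>
> 1. Let $Z_{t-1}$ be the average of the tensors in the reservoir, with $Z_0=0$.
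> 2. Let $\rho_t$ minimize $J_{Z_{t-1}}$.
> 3. Draw $\hat M_{t-1}\sim\rho_t$ and output its parameters.
> 4. Observe $X_t$. If $t\le m$, add it to the reservoir. Otherwise, with probability $m/t$, let it replace a uniformly random element.

The first half of $J_z$ makes the mean prediction stable as $z$ changes. The second half keeps the sampled model close to $z$. Line 4 is standard reservoir sampling [15]. After time $t$, the stored indices form a uniformly random $m_t$-subset of $[t]$, independent of the documents.

### 5.2 `SpectralForecaster`

The second algorithm forecasts a pair of moments $y=(y_2,y_3)$ and then fits a model to this forecast. We set $\|y\|^2=\|y_2\|^2+\|y_3\|^2$ and

$$\phi(u)=(u^{\otimes2},u^{\otimes3}),\qquad Y_t=(\mathbf x_t^{(1)}\otimes\mathbf x_t^{(2)},X_t),\qquad Q_t=\mathbb EY_t=\sum_c\omega_{t,c}\phi(u_c).$$

Let $\mathcal C$ be the convex set of pairs where $y_2$ is symmetric positive semidefinite, $y_3$ is symmetric, and $\|y_2\|,\|y_3\|\le1$. To project onto $\mathcal C$, one symmetrizes both parts, zeroes the negative eigenvalues of $y_2$, and rescales any part whose norm exceeds $1$. Let $\mathcal V$ be the unknown affine hull of $\phi(u_1),\dots,\phi(u_K)$. Then $Q_t\in\mathcal C\cap\mathcal V$.

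Denote the forecast at time $t$ by $\hat y_t$, and let $f_t=(1,\hat y_t)$. We treat pairs as vectors and maintain the ridge regression of $Y_s$ on $f_s$,

$$\Sigma_t=16I+\sum_{s\le t}f_sf_s^\top,\qquad B_t=\Big(\sum_{s\le t}Y_sf_s^\top\Big)\Sigma_t^{-1}.$$

Let $\mathcal B$ be the ball of radius $\sqrt2$ around the origin. Given a forecast $y$ and a model $M$ fitted to it, we consider three ways to revise $y$:

$$h_{t,1}(y,M)=\Pi_{\mathcal B}\big(B_{t-1}(1,y)\big),\quad h_{t,2}(y,M)=(y_2,\bar X_{t-1}),\quad h_{t,3}(y,M)=(y_2,\,2y_3-M).$$

The algorithm looks for forecasts that none of these maps improves. The first map forces the forecasts toward $\mathcal V$. The second makes them compete with the running average. The third reflects the fitting error, and so controls the bias of the fit.

> **Algorithm 2: `SpectralForecaster` at time $t$**
>
> 1. For $e\in[3]$, set probabilities $\pi_{t,e}\propto\exp\big(-\frac1{40}\sum_{s<t}\|\hat h_{s,e}-Y_s\|^2\big)$. Let $h_t=\sum_e\pi_{t,e}h_{t,e}$.
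> 2. Set $y^1=0$. For $i=1,\dots,m_t$, let $M^i=\mathtt{Fit}(y^i,m_t)$ and $y^{i+1}=\Pi_{\mathcal C}\,h_t(y^i,M^i)$.
> 3. Draw $i$ uniformly from $[m_t]$. Set $\hat y_t=y^i$ and output the parameters of $\hat M_{t-1}=M^i$.
> 4. Set $\hat h_{t,e}=h_{t,e}(\hat y_t,\hat M_{t-1})$ for $e\in[3]$. Observe $Y_t$ and update all running sums.

The routine `Fit` finds rough centers $g_1,\dots,g_K\in\Delta_d$ by the spectral method and refines them by convex optimization. Let $T_g(p)$ be the first-order Taylor expansion of $p\mapsto p^{\otimes3}$ at $g$. For $w\in\Delta_K$ and $p_1,\dots,p_K\in\Delta_d$, define

$$F(w,p)=\Big\|y_3-\sum_jw_jT_{g_j}(p_j)\Big\|+3\sum_jw_j\|p_j-g_j\|^2 .$$

Change variables to $s_j=w_jp_j$, so that $(s_1,\dots,s_K)\in\Delta_{Kd}$ and $w_j=\mathbf 1^\top s_j$. The first term becomes the norm of an affine function. The second becomes $3\sum_j\|s_j-w_jg_j\|^2/w_j$, with $0/0=0$. Hence minimizing $F$ is a second-order cone program.

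> **Algorithm 3: $\mathtt{Fit}(y,N)$ for $y\in\mathcal C$**
>
> For each of $\lceil\log_2(2N)\rceil$ fresh vectors $a\sim\mathcal N(0,I_d)$, and each $k=0,\dots,\min\{K,\operatorname{rank}y_2\}$:
>
> 1. Let $S\in\mathbb R^{d\times k}$ and the diagonal matrix $\Lambda$ hold the top $k$ orthonormal eigenvectors and eigenvalues of $y_2$. Let $W=S\Lambda^{-1/2}$.
> 2. Find orthonormal eigenvectors $q_1,\dots,q_k$ of $W^\top y_3[a]W$. Let $\xi_j=Wq_j$ and $b_j=y_2\xi_j$.
> 3. Set $g_j=\Pi_{\Delta_d}\big(y_3[\xi_j]\,b_j/\|b_j\|^2\big)$ for $j\le k$. Choose $g_j\in\Delta_d$ arbitrarily for $k<j\le K$.
> 4. Minimize $F$ to additive accuracy $1/N$ and record the model $\sum_jw_jp_j^{\otimes3}$.
>
> Return the recorded model closest to $y_3$.

We count arithmetic operations and treat symmetric eigendecomposition as an exact polynomial-time primitive. Step $t$ of Algorithm 2 then takes $m_t\cdot\mathrm{poly}(d,K,\log(2m_t))$ operations. Between steps, it stores $O(d^6)$ numbers and no documents.

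## 6 Analysis

Section 6.1 bounds the regret of `MixedLeader`, and Section 6.2 shows that the bound is tight. Section 6.3 analyzes `SpectralForecaster`. The supporting lemmas are proved in Section 6.4.

### 6.1 `MixedLeader` with Reservoir Sampling in Noisy Setting

Our main result holds even when topics are linearly dependent or never occur.

**Theorem 1.** *For any $d$, $K$, topics, sequence of priors, and $m\in[n]$, the regret of `MixedLeader` satisfies*

$$R(n)\le3\log m+\frac{5n}m+1 .$$

*In particular, $R(n)\le3\log n+6$ when $m=n$.*

*Proof.* We use the potential $G(z)=\|z\|^2-\min_\rho J_z(\rho)$. Let $\mu_t=\mu_{\rho_t}$ and $V_t=\operatorname{Var}(\rho_t)$. Then

$$G(Z_{t-1})=2\langle\mu_t,Z_{t-1}\rangle-\|\mu_t\|^2-\tfrac12V_t.$$

Let $\mathbb E_t$ be the expectation given $X_t$ and everything before time $t$. Since $\|X_t\|=1$,

$$\mathbb E_t\,\ell_t(\hat M_{t-1})=\|X_t-\mu_t\|^2+V_t=1-G(Z_{t-1})-2\langle\mu_t,X_t-Z_{t-1}\rangle+\tfrac12V_t .$$

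By Lemma 3 and Lemma 2(a),

$$t\,\mathbb E_tG(Z_t)\le t\,G(Z_{t-1})+2\langle\mu_t,X_t-Z_{t-1}\rangle+2t\,\mathbb E_t\|Z_t-Z_{t-1}\|^2 .$$

Adding the last two displays cancels the inner product and gives

$$\mathbb E_t\,\ell_t(\hat M_{t-1})\le1+(t-1)G(Z_{t-1})-t\,\mathbb E_tG(Z_t)+2t\,\mathbb E_t\|Z_t-Z_{t-1}\|^2+\tfrac12V_t .$$

After taking expectations and summing over $t$, the first three terms telescope to $n-n\,\mathbb EG(Z_n)$.

The point mass at $\bar M_n\in\mathcal M_K$ shows that $G(Z_n)\ge2\langle Z_n,\bar M_n\rangle-\|\bar M_n\|^2$. As $\mathbb EZ_n=\bar M_n$, we obtain

$$n-n\,\mathbb EG(Z_n)\le n-n\|\bar M_n\|^2=\sum_{t=1}^n\mathbb E\,\ell_t(\bar M_n).$$

Therefore,

$$R(n)\le2\sum_{t=1}^nt\,\mathbb E\|Z_t-Z_{t-1}\|^2+\frac12\sum_{t=1}^n\mathbb EV_t. \tag{2}$$

Consider the first sum. For $t\le m$, we have $Z_t-Z_{t-1}=(X_t-\bar X_{t-1})/t$, so these terms add up to at most $1+H_{m-1}$ by Lemma 1. Each later term is at most $2/m$ by Lemma 2(b).

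For the second sum, we compare $\rho_t$ with a point mass. For any $M\in\mathcal M_K$,

$$\tfrac12V_t\le J_{Z_{t-1}}(\rho_t)\le\|Z_{t-1}-M\|^2.$$

This is at most $1$ when $t=1$. When $t\ge2$, we take $M=\bar M_{t-1}$, and Lemma 2(c) gives $\frac12\mathbb EV_t\le1/m_{t-1}$. Substituting into (2),

$$R(n)\le2\Big(1+H_{m-1}+\frac{2(n-m)}m\Big)+1+H_{m-1}+\frac{n-m}m=3H_{m-1}+\frac{5n}m-2 .$$

The claim follows from $H_{m-1}\le1+\log m$. ∎

A reservoir of about $\sqrt n$ documents thus gives $O(\sqrt n)$ regret, a rate that (1) approaches only when $m$ is close to $n$. A reservoir of about $n/\log n$ documents gives $O(\log n)$ regret.

The proof uses only that the observations are independent and one-hot, and that the model class is a compact set of distributions containing every $\bar M_t$. So the same bound holds for documents of any fixed length.

### 6.2 Lower Bound

We call an agent *$m$-limited* if each prediction is a function of the time, independent randomness, and at most $m$ past documents whose indices are chosen independently of the data. Both `SpectralLeader` and `MixedLeader` are $m$-limited. Every agent is $n$-limited.

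**Theorem 2.** *Let $2\le K\le d$ and $m\in[n]$. For every $m$-limited agent, there is an instance on which*

$$R(n)\ge\frac14\log m+\frac n{8m}.$$

*For every agent and $n\ge3$, there is an instance on which*

$$R(n)\ge\Big(1-\frac1K\Big)(\log n-\log\log n-1).$$

*Both claims hold with $\sigma=1$, even if predictions outside $\mathcal M_K$ are allowed.*

*Proof.* Let topic $c$ always produce word $c$, and let the prior be the same vector $\omega$ at all times. Then

$$R(n)=\sum_t\mathbb E\|\hat M_{t-1}-\bar M_n\|^2\ge\sum_t\sum_c\mathbb E\big(\hat M_{t-1}(c,c,c)-\omega_c\big)^2.$$

Draw $\omega$ from the Dirichlet distribution with all parameters equal to $\nu/K$. Its moments satisfy

$$\mathbb E\sum_c\Big(\omega_c-\frac1K\Big)^2=\frac{1-1/K}{\nu+1},\qquad \mathbb E\sum_c\omega_c(1-\omega_c)=\frac{\nu(1-1/K)}{\nu+1}.$$

Given $j$ documents, $N_c$ of which have topic $c$, the best estimate of $\omega_c$ is the posterior mean $(N_c+\nu/K)/(\nu+j)$. Its expected squared error, summed over $c$, is

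$$\frac{j\,\mathbb E\sum_c\omega_c(1-\omega_c)+\nu^2\,\mathbb E\sum_c(\omega_c-1/K)^2}{(\nu+j)^2}=\Big(1-\frac1K\Big)\frac\nu{(\nu+1)(\nu+j)} .$$

This decreases in $j$. Hence, for some $\omega$,

$$R(n)\ge\Big(1-\frac1K\Big)\frac\nu{\nu+1}\sum_{j=0}^{n-1}\frac1{\nu+\min\{m,j\}} .$$

For $\nu=1$, the sum equals $H_m+\frac{n-m}{m+1}$. This is at least $\log m+\frac n{2m}$ because $H_m\ge\log m+\frac12$, and the first claim follows. For $m=n$ and $\nu=\log n$, the sum is at least $\log(n/\nu)=\nu-\log\nu$. The second claim follows from $\frac\nu{\nu+1}(\nu-\log\nu)\ge\nu-\log\nu-1$. ∎

### 6.3 `SpectralForecaster` in Noisy Setting

We now turn to the polynomial-time algorithm. It does not need to know $\sigma$.

**Theorem 3.** *There is an absolute constant $C$ such that, for any topics with $\sigma>0$, any sequence of priors, and any $m\in[n]$, the regret of `SpectralForecaster` satisfies*

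$$R(n)\le C\,\frac{K^{19}}{\sigma^{16}}\Big(\log m+\frac nm\Big).$$

*Proof.* Let $\tau=\sum_{t=1}^n1/m_t$. Then $\max\{1,\log(n+1)\}\le H_n\le\tau\le\log m+n/m$. Write $r_t=\operatorname{dist}(\hat y_t,\mathcal V)$ and $\hat h_t=\sum_e\pi_{t,e}\hat h_{t,e}$.

We first show that none of the three maps improves the forecasts by much. Since $Q_t\in\mathcal C$, the iterates in line 2 satisfy $\|y^{i+1}-Q_t\|\le\|h_t(y^i,M^i)-Q_t\|$. By telescoping,

$$\frac1{m_t}\sum_{i=1}^{m_t}\Big(\|y^i-Q_t\|^2-\|h_t(y^i,M^i)-Q_t\|^2\Big)\le\frac{\|Q_t\|^2}{m_t}\le\frac2{m_t}.$$

The observation $Y_t$ has mean $Q_t$ and is independent of $(\hat y_t,\hat h_t)$. Therefore,

$$\mathbb E\|\hat y_t-Y_t\|^2\le\mathbb E\|\hat h_t-Y_t\|^2+2/m_t.$$

Every $\hat h_{t,e}$ lies in the ball $\{h:\|h-Y_t\|^2\le20\}$, on which $h\mapsto\exp(-\|h-Y_t\|^2/40)$ is concave. By Jensen's inequality and the definition of $\pi_{t,e}$,

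$$\exp\Big(-\sum_t\frac{\|\hat h_t-Y_t\|^2}{40}\Big)\ge\prod_t\sum_e\pi_{t,e}\exp\Big(-\frac{\|\hat h_{t,e}-Y_t\|^2}{40}\Big)=\frac13\sum_e\exp\Big(-\sum_t\frac{\|\hat h_{t,e}-Y_t\|^2}{40}\Big).$$

This is the usual bound for exponential weights [5]. As $40\log3+2\tau\le46\tau$, we conclude that for each $e\in[3]$,

$$\sum_t\mathbb E\|\hat y_t-Y_t\|^2\le\sum_t\mathbb E\|\hat h_{t,e}-Y_t\|^2+46\tau. \tag{3}$$

Take $e=1$. Since $Q_t$ lies in the affine space $\mathcal V$, the Pythagorean theorem gives

$$\mathbb E\|\hat y_t-Y_t\|^2-\mathbb E\|\Pi_{\mathcal V}\hat y_t-Y_t\|^2=\mathbb Er_t^2.$$

Together with (3) and Lemma 4, this yields

$$\frac12\sum_t\mathbb Er_t^2\le46\tau+16(K+1)+8K\log(n+1)\le86K\tau. \tag{4}$$

Take $e=2$. The second-order parts in (3) cancel. By Lemma 1 and $1+H_{n-1}\le2\tau$,

$$\sum_t\mathbb E\,\ell_t(\hat y_{t,3})\le\sum_t\mathbb E\,\ell_t(\bar X_{t-1})+46\tau\le\sum_t\mathbb E\,\ell_t(\bar M_n)+48\tau. \tag{5}$$

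Take $e=3$. By the parallelogram law,

$$\ell_t(\hat M_{t-1})-\ell_t(\hat y_{t,3})=\big[\ell_t(\hat y_{t,3})-\ell_t(2\hat y_{t,3}-\hat M_{t-1})\big]+2\|\hat M_{t-1}-\hat y_{t,3}\|^2 .$$

By (3), the expectations of the bracketed terms sum to at most $46\tau$. Combining this with (5),

$$R(n)\le94\tau+2\sum_t\mathbb E\|\hat M_{t-1}-\hat y_{t,3}\|^2. \tag{6}$$

Each call to `Fit` uses fresh randomness. So we may apply Lemma 7 conditionally on each $y^i$ and average over $i$. This gives $\mathbb E\|\hat M_{t-1}-\hat y_{t,3}\|^2\le\kappa^2\,\mathbb Er_t^2+4/m_t$, where $\kappa=O(K^9\sigma^{-8})$. By (4) and (6), $R(n)\le(102+344K\kappa^2)\tau$. ∎

The fitting error enters (6) only through its square, unlike in the decomposition in Section 4. We have not optimized the powers of $K$ and $\sigma$. Any routine that satisfies Lemma 7 with a smaller $\kappa$ can replace `Fit`.

### 6.4 Technical Lemmas

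The first lemma is a form of the classical bound for following the leader [5].

**Lemma 1.** *For any $k\ge1$ and any documents,*

$$\sum_{t=1}^k\ell_t(\bar X_{t-1})-\min_M\sum_{t=1}^k\ell_t(M)=\sum_{t=1}^k\frac{\|X_t-\bar X_{t-1}\|^2}t\le1+H_{k-1},$$

*where the minimum is over all tensors.*

*Proof.* Let $D_t=\min_M\sum_{s\le t}\ell_s(M)=t(1-\|\bar X_t\|^2)$, with $D_0=0$. Expanding the squares gives $D_t-D_{t-1}=\frac{t-1}t\|X_t-\bar X_{t-1}\|^2$, which proves the equality.

The tensors $X_s$ are nonnegative with unit norm, so $\|\bar X_t\|^2\ge1/t$ and $0\le D_t\le t-1$. The term $t=1$ equals $1$. For $k\ge2$, the other terms sum to

$$\sum_{t=2}^k\frac{D_t-D_{t-1}}{t-1}=\frac{D_k}{k-1}+\sum_{t=2}^{k-1}\frac{D_t}{t(t-1)}\le H_{k-1}.\qquad∎$$

**Lemma 2.** *The reservoir averages satisfy:*

- *(a) $\mathbb E_t[Z_t-Z_{t-1}]=(X_t-Z_{t-1})/t$ for $t\ge1$;*
- *(b) $t\,\mathbb E\|Z_t-Z_{t-1}\|^2\le2/m$ for $t>m$;*
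- *(c) $\mathbb EZ_t=\bar M_t$ and $\mathbb E\|Z_t-\bar M_t\|^2\le1/m_t$ for $t\ge1$.*

*Proof.* For $t\le m$, claim (a) is the update of a running average. For $t>m$, the increment is $(X_t-X_s)/m$ with probability $m/t$, where $X_s$ is uniform in the reservoir, and is zero otherwise. This gives (a). It also gives (b), since $\|X_t-X_s\|^2\le2$.

The stored indices are a uniform subset of $[t]$, so $\mathbb EZ_t=\bar M_t$. For $t=1$, the variance bound follows from $\|X_1\|=1$. For $t\ge2$, independence of the documents gives

$$\mathbb E\|Z_t\|^2=\frac1{m_t}+\frac{m_t-1}{m_t}\cdot\frac{t^2\|\bar M_t\|^2-\sum_{s\le t}\|P_s\|^2}{t(t-1)}\le\frac1{m_t}+\|\bar M_t\|^2,$$

where we used $\sum_{s\le t}\|P_s\|^2\ge t\|\bar M_t\|^2$. ∎

**Lemma 3.** *If $\rho$ minimizes $J_z$, then for any $z'$,*

$$G(z')\le G(z)+2\langle\mu_\rho,z'-z\rangle+2\|z'-z\|^2.$$

*Proof.* Let $\rho'$ minimize $J_{z'}$ and let $\delta=\mu_{\rho'}-\mu_\rho$. For $s\in(0,1)$,

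$$J_z(\rho)\le J_z\big((1-s)\rho+s\rho'\big)=(1-s)J_z(\rho)+sJ_z(\rho')-\tfrac12s(1-s)\|\delta\|^2 .$$

Subtracting $J_z(\rho)$, dividing by $s$, and letting $s\to0$ gives $J_z(\rho')\ge J_z(\rho)+\frac12\|\delta\|^2$. Hence

$$\begin{aligned}G(z')&=\|z\|^2-J_z(\rho')+2\langle\mu_{\rho'},z'-z\rangle\\&\le G(z)+2\langle\mu_\rho,z'-z\rangle+2\langle\delta,z'-z\rangle-\tfrac12\|\delta\|^2 .\end{aligned}$$

The last two terms add up to at most $2\|z'-z\|^2$. ∎

**Lemma 4.** *In every run of Algorithm 2,*

$$\sum_t\|\hat h_{t,1}-Y_t\|^2\le\sum_t\|\Pi_{\mathcal V}\hat y_t-Y_t\|^2+\frac12\sum_tr_t^2+16(K+1)+8K\log(n+1).$$

*Proof.* We start from a standard identity for online ridge regression [4]. Let $\Psi_t(B)=16\|B\|^2+\sum_{s\le t}\|Bf_s-Y_s\|^2$ and $\zeta_t=f_t^\top\Sigma_{t-1}^{-1}f_t$. We have

$$\Psi_t(B)=\Psi_{t-1}(B_{t-1})+\|(B-B_{t-1})\Sigma_{t-1}^{1/2}\|^2+\|Bf_t-Y_t\|^2.$$

Minimizing over each row of $B$ gives

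$$\Psi_t(B_t)-\Psi_{t-1}(B_{t-1})=\frac{\|B_{t-1}f_t-Y_t\|^2}{1+\zeta_t}.$$

Since $Y_t\in\mathcal B$, we have $\|\hat h_{t,1}-Y_t\|^2\le\min\{8,\|B_{t-1}f_t-Y_t\|^2\}$. Also $\frac{\zeta_t}{1+\zeta_t}\le\log(1+\zeta_t)=\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}$. Thus

$$\sum_t\|\hat h_{t,1}-Y_t\|^2\le\sum_t\frac{\|B_{t-1}f_t-Y_t\|^2+8\zeta_t}{1+\zeta_t}\le\min_B\Psi_n(B)+8\log\det(\Sigma_n/16).$$

Write $\Pi_{\mathcal V}y=o+\Pi_0y$, where $o$ is the point of $\mathcal V$ closest to the origin and $\Pi_0$ is an orthogonal projector of rank at most $K-1$. Since $\|o\|^2\le2$, the matrix $B=[o,\Pi_0]$ has $\|B\|^2\le K+1$. So

$$\min_B\Psi_n(B)\le16(K+1)+\sum_t\|\Pi_{\mathcal V}\hat y_t-Y_t\|^2.$$

To bound the determinant, let $\mathcal L$ be the span of the $K$ vectors $(1,\phi(u_c))$. It contains $(1,\Pi_{\mathcal V}\hat y_t)$, so $\operatorname{dist}(f_t,\mathcal L)\le r_t$. Express $\Sigma_n/16$ in an orthonormal basis that extends a basis of $\mathcal L$. The at most $K$ diagonal entries belonging to $\mathcal L$ are at most $1+3n/16$, because $\|f_t\|^2\le3$. The logarithms of the other diagonal entries sum to at most $\frac1{16}\sum_tr_t^2$. By Hadamard's inequality,

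$$\log\det(\Sigma_n/16)\le K\log(n+1)+\frac1{16}\sum_tr_t^2.\qquad∎$$

The remaining lemmas assume $\sigma>0$. Let $v_1,\dots,v_K$ be the rows of the pseudoinverse of $U$. Then $\langle v_c,u_{c'}\rangle=\mathbf 1\{c=c'\}$ and $\|v_c\|\le1/\sigma$.

**Lemma 5.** *For any $y\in\mathcal C$, there is $\omega\in\Delta_K$ such that*

$$\Big\|y-\sum_c\omega_c\phi(u_c)\Big\|\le4K\sigma^{-2}\operatorname{dist}(y,\mathcal V).$$

*Proof.* Let $r=\operatorname{dist}(y,\mathcal V)$ and write $\Pi_{\mathcal V}y=\sum_cw_c\phi(u_c)$ with $\sum_cw_c=1$. Since $y_2\succeq0$, we have $0\le v_c^\top y_2v_c\le w_c+r/\sigma^2$. Let $\omega$ be the positive part of $w$, normalized to sum to one. Then

$$\|\omega-w\|_1=2\sum_c\max\{-w_c,0\}\le2Kr/\sigma^2.$$

As $\|\phi(u_c)\|\le\sqrt2$, the norm in the claim is at most $r+2\sqrt2Kr/\sigma^2\le4Kr/\sigma^2$. ∎

The next lemma weights the error of each topic by its probability. This is why we need no lower bound on the priors.

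**Lemma 6.** *Let $y\in\mathcal C$, $\omega\in\Delta_K$, and $\epsilon>0$ satisfy $\|y-\sum_c\omega_c\phi(u_c)\|\le\epsilon$. Let $k$ be the number of eigenvalues of $y_2$ above $\epsilon$. Then $k\le K$. With probability at least $1/2$ over $a$, the centers that Algorithm 3 computes for this $k$ satisfy*

$$\operatorname{cost}(g):=\sum_c\omega_c\min_j\|u_c-g_j\|^2\le C_0K^8\sigma^{-6}\epsilon,\qquad C_0=16\cdot72^2 .$$

*Proof.* Let $(E_2,E_3)=y-\sum_c\omega_c\phi(u_c)$ and $\theta_c=\langle a,u_c\rangle$. With $\Omega=\operatorname{diag}(\omega)$ and $\Theta=\operatorname{diag}(\theta)$,

$$y_2=U\Omega U^\top+E_2,\qquad y_3[a]=U\Theta\Omega U^\top+E_3[a].$$

Weyl's inequality gives $k\le K$.

*The good event.* Let $L=3\sqrt K$ and $\gamma=\sigma/(2K^2)$. The expectation of $\sum_c\theta_c^2+\|E_3[a]\|^2/\epsilon^2$ is at most $K+1$. By Markov's inequality, this quantity exceeds $L^2$ with probability at most $1/4$. For $c\ne c'$, the Gaussian $\theta_c-\theta_{c'}$ has variance at least $2\sigma^2$, so $\mathbb P(|\theta_c-\theta_{c'}|<\gamma)\le\gamma/\sigma$. By a union bound, with probability at least $1/2$,

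$$\max_c|\theta_c|\le L,\qquad\|E_3[a]\|\le L\epsilon,\qquad|\theta_c-\theta_{c'}|\ge\gamma\ \text{ for all }c\ne c'.$$

We assume this event and set

$$\beta=\frac{12L\sqrt\epsilon}{\sigma\gamma}=72K^{5/2}\sigma^{-2}\sqrt\epsilon.$$

*Each eigenvector selects one topic.* Fix $j\le k$ and let $\lambda$ be the eigenvalue of $q_j$. Let $\Pi=SS^\top$ and $\alpha=\Omega U^\top\xi_j$. By construction, $b_j=S\Lambda^{1/2}q_j\neq0$ and

$$\|\xi_j\|\le\epsilon^{-1/2},\qquad\xi_j^\top y_2\xi_j=1,\qquad b_j=U\alpha+E_2\xi_j,\qquad\Pi\,y_3[a]\,\xi_j=\lambda b_j. \tag{7}$$

The first two relations give $\|\Omega^{1/2}U^\top\xi_j\|^2=1-\xi_j^\top E_2\xi_j\le2$. The choice of $k$ gives

$$\|(I-\Pi)U\Omega^{1/2}\|_{\rm op}^2=\|(I-\Pi)(y_2-E_2)(I-\Pi)\|_{\rm op}\le2\epsilon.$$

It follows that $\|(I-\Pi)U\Theta\alpha\|\le2L\sqrt\epsilon$ and $|\lambda|=|\xi_j^\top y_3[a]\xi_j|\le3L$. The last two relations in (7) rearrange to

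$$U(\Theta-\lambda I)\alpha=(I-\Pi)U\Theta\alpha-\Pi E_3[a]\xi_j+\lambda E_2\xi_j .$$

The right side has norm at most $6L\sqrt\epsilon$, so $\|(\Theta-\lambda I)\alpha\|\le6L\sqrt\epsilon/\sigma$. Let $c(j)$ minimize $|\theta_c-\lambda|$. Every other $c$ has $|\theta_c-\lambda|\ge\gamma/2$, and therefore

$$\sum_{c\ne c(j)}\alpha_c^2\le\beta^2. \tag{8}$$

We draw two conclusions from (8). First, by (7),

$$|\langle v_c,b_j\rangle|\le\beta+\sqrt\epsilon/\sigma\le2\beta\qquad\text{for all }c\ne c(j). \tag{9}$$

Second, the matrix

$$y_3[\xi_j]-u_{c(j)}b_j^\top=\sum_{c\ne c(j)}\alpha_c(u_c-u_{c(j)})u_c^\top+E_3[\xi_j]-u_{c(j)}(E_2\xi_j)^\top$$

has norm at most $\sqrt{2K}\beta+2\sqrt\epsilon\le2\sqrt K\beta$. We apply it to $b_j/\|b_j\|^2$. Projection onto $\Delta_d$ does not increase the distance to $u_{c(j)}$, so

$$\|g_j-u_{c(j)}\|\le2\sqrt K\beta/\|b_j\|. \tag{10}$$

*Each heavy topic is selected.* Suppose that $\omega_c>8K\beta^2$. The matrix $\sum_{j\le k}b_jb_j^\top=S\Lambda S^\top$ is within $2\epsilon$ of $U\Omega U^\top$ in operator norm. Hence

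$$\sum_{j\le k}\langle v_c,b_j\rangle^2\ge\omega_c-2\epsilon/\sigma^2\ge\omega_c/2 .$$

So some $j\le k$ has $\langle v_c,b_j\rangle^2\ge\omega_c/(2K)>4\beta^2$. For this $j$, we have $c(j)=c$ by (9), and $\|b_j\|^2\ge\sigma^2\omega_c/(2K)$. Then (10) gives $\omega_c\|g_j-u_c\|^2\le8K^2\beta^2/\sigma^2$.

Any other topic contributes at most $2\omega_c\le16K\beta^2$ to the cost. Summing over topics, $\operatorname{cost}(g)\le16K^3\beta^2/\sigma^2=C_0K^8\sigma^{-6}\epsilon$. ∎

**Lemma 7.** *There is $\kappa=O(K^9\sigma^{-8})$, with an absolute implied constant, such that for any $y\in\mathcal C$ and $N\ge1$, the output $M\in\mathcal M_K$ of $\mathtt{Fit}(y,N)$ satisfies*

$$\mathbb E\|M-y_3\|^2\le\kappa^2\operatorname{dist}(y,\mathcal V)^2+4/N .$$

*Proof.* For $g,p\in\Delta_d$, the second derivative of $s\mapsto(g+s(p-g))^{\otimes3}$ has norm at most $6\|p-g\|^2$ on $[0,1]$. By Taylor's theorem,

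$$\|p^{\otimes3}-T_g(p)\|\le3\|p-g\|^2. \tag{11}$$

Hence $\|y_3-\sum_jw_jp_j^{\otimes3}\|\le F(w,p)$ for all feasible $(w,p)$.

Take $\omega$ from Lemma 5 and any $\epsilon>4K\sigma^{-2}\operatorname{dist}(y,\mathcal V)$. Given the centers, assign each topic to its nearest center. Let $w_j$ be the total weight assigned to $g_j$. Let $p_j$ be the weighted mean of the assigned topics, or $g_j$ if $w_j=0$. Since $T_{g_j}$ is affine, $w_jT_{g_j}(p_j)$ is the sum of $\omega_cT_{g_j}(u_c)$ over these topics. So the first term of $F(w,p)$ is at most $\epsilon+3\operatorname{cost}(g)$ by (11). The second term is at most $3\operatorname{cost}(g)$ by Jensen's inequality. Thus $\min F\le\epsilon+6\operatorname{cost}(g)$.

The routine tries the value of $k$ from Lemma 6 with every vector $a$. With probability at least $1-1/(2N)$, at least one of these vectors satisfies the conclusion of that lemma. In that case,

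$$\|M-y_3\|\le7C_0K^8\sigma^{-6}\epsilon+1/N.$$

In any case, $\|M-y_3\|\le2$. Therefore,

$$\mathbb E\|M-y_3\|^2\le2\big(7C_0K^8\sigma^{-6}\epsilon\big)^2+\frac2{N^2}+\frac2N .$$

Letting $\epsilon$ decrease to $4K\sigma^{-2}\operatorname{dist}(y,\mathcal V)$ proves the claim with $\kappa=28\sqrt2\,C_0K^9\sigma^{-8}$. ∎

## 7 Conclusions

We determined the regret of learning a single topic model from sampled documents, up to absolute constants. For $2\le K\le d$, it is $\Theta(\log n)$ for general agents and $\Theta(\log m+n/m)$ for agents limited to a reservoir of size $m$. For linearly independent topics, logarithmic regret is also attainable in polynomial time. These guarantees are for new algorithms, and we do not claim them for `SpectralLeader` itself. It remains open whether a polynomial-time agent can achieve logarithmic regret with no dependence on $\sigma$.
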